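\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\trdeg}{trdeg}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\newcommand{\cD}{\mathcal D}
\newcommand{\cA}{\mathcal A}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\Qb}{\overline{\mathbb Q}}

\begin{document}
\title{Four Snapshots from End-Users:\\ Limits of Noiseless Topology and Parameter Estimation in Radial Grids with Unloaded Junctions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Smart meters report voltage magnitudes and complex powers at the leaves of a distribution grid, and nothing about the junctions behind them. Existing guarantees for learning a radial grid from such readings use a number of samples that grows at least linearly with the number of leaves. This paper determines the exact number of samples (snapshots) needed when the readings are noiseless, the substation voltage is known, and the unobserved junctions carry no load and have degree at least three. The answer is four, whatever the size and depth of the grid, under both linearized and exact ac power flow. For every such grid and almost all injections, no other radial grid reproduces four snapshots. Three snapshots are not enough: on an open set of readings they are reproduced by exponentially many topologies. From five generic snapshots, bottom-up pairing recovers the grid in quadratically many arithmetic operations. With four, finding a grid that reproduces the readings is strongly NP-hard in the worst case in the linearized model. If the substation voltage is given only up to a small tolerance, the hardness survives arbitrary perturbations of the readings of inverse polynomial size. When the junctions carry unmetered random loads, no finite number of snapshots guarantees error-free recovery.
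\end{abstract}

\section{Introduction}\label{sec:intro}
A distribution utility often does not know how its low voltage network is wired, or what the impedances of its lines are. It does have smart meters at the customers, who are the leaves of a radial network. A meter reports a voltage magnitude and an active and a reactive power, but no phase angle. The junctions between the customers and the substation are not metered, and their number is unknown. We call one set of simultaneous readings a \emph{snapshot}. Park, Deka, Backhaus and Chertkov \cite{park} showed that such readings determine both the topology and the impedances. Snapshots arrive minutes apart and the grid may be reconfigured in the meantime, so it matters how few of them can suffice. We answer this question exactly for noiseless meters and junctions that carry no load.

\subsection{Prior Work}
Building on \cite{deka16,park18}, the authors of \cite{park} estimate the impedance distances between leaves from second moments and then apply recursive grouping \cite{choi}. For a grid of constant depth with node set $\mathcal V$, linearized power flow and uncorrelated sub-Gaussian injections, their sample bound is $O(|\mathcal V|\log|\mathcal V|)$. Their method allows loads at the junctions.

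For unloaded junctions and exact readings, the guarantees known to us first recover a full matrix indexed by the $\ell$ metered nodes. Cavraro and Kekatos \cite{cavraro} use $\ell$ probing actions to find the topology and the resistances in the linearized model. With phasor data, Yuan et al.\ \cite{yuan} and Moffat et al.\ \cite{moffat} fit the Kron-reduced network by least squares, which also takes at least $\ell$ snapshots. The tutorial \cite{tutorial} surveys these methods. Exact counts are available when every node has a phasor meter: Rin et al.\ \cite{rin} show that an arbitrary unknown network needs $|\mathcal V|-1$ snapshots and that a known tree needs one.

A more practical line of work pairs meters from the bottom up, by regressing the difference of two voltages on the two loads \cite{short,peppanen}. These methods are validated on test circuits and field data. Algorithm~\ref{alg:pair} below is this pairing scheme with an exact test. Only its analysis is ours.

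\subsection{Contribution}
Throughout, the readings are exact, the substation voltage is known unless we say otherwise, and the junctions are unloaded and have degree at least three. Table~\ref{tab:summary} lists the results.

We first show that three snapshots cannot suffice, even for the topology alone. Our main result is that four do, for every grid and almost all injections. It holds for the exact ac equations, at any loading and on any solution branch. It needs no bound on the depth or the impedances and no independence between loads. The number of snapshots thus drops from linear in $\ell$ to the optimal constant.

Counting parameters suggests the number four, since a binary grid has $4\ell-2$ real parameters and a snapshot gives $\ell$ equations. The count does not compare different trees, however. With four snapshots \emph{any} two nodes pass the pairing test if signs are ignored. Every binary tree can therefore be fitted up to its last line, and under ac power flow each junction adds several algebraic branches. Just two equations remain to reject all the false candidates. We show that they do, by bounding the dimension of the set of tree matrices of given rank and by controlling every complex branch of the ac equations.

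We then turn to computation. Pairing succeeds with five generic snapshots. With four, fitting a grid is strongly NP-hard in the linearized model. When the substation voltage has a small tolerance, the hard instances fill a ball of inverse polynomial radius, whereas five-snapshot pairing is unaffected.

Our setting is narrower than that of \cite{park} in that junctions are unloaded, and we do not improve their bound for loaded junctions. Section~\ref{sec:five} shows that some such restriction is necessary for error-free recovery.

Counting the dimension of the set of bad measurements is a standard technique in identifiability and phase retrieval \cite{sontag,balan}. The picture behind our reduction, a tree of straight segments balanced at each vertex, is familiar from tropical curves \cite{mikhalkin} and sticky particles \cite{brenier}.

\begin{table*}
\centering
\caption{Learning a radial grid with $\ell$ end-users from exact readings under Assumptions \ref{asm:deg} and \ref{asm:zero}}
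\label{tab:summary}
\begin{tabular}{|c|c|l|c|}
\hline
Snapshots & Power flow & Result & Reference\\ \hline
3 & linearized and ac & $2^{\lfloor \ell/3\rfloor}$ topologies fit an open set of readings & Theorem \ref{thm:three}\\ \hline
4 & linearized and ac & Topology and impedances are unique for almost all injections & Theorem \ref{thm:four}\\ \hline
4 & linearized & Fitting a grid is strongly NP-hard in the worst case & Theorem \ref{thm:hard}\\ \hline
5 & linearized and ac & Recovery in $O(\ell^2)$ arithmetic operations for almost all injections & Theorem \ref{thm:five}\\ \hline
\end{tabular}
\end{table*}

Section~\ref{sec:model} sets up the model. Sections~\ref{sec:three}, \ref{sec:four} and \ref{sec:five} treat three, four and five snapshots. Section~\ref{sec:hard} proves the hardness result and Section~\ref{sec:conclusion} concludes. Three technical lemmas are proved in the Appendix.

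\section{Radial Grids and Power Flows}\label{sec:model}
\noindent\textbf{Radial Topology:}
A \emph{grid} is a tree rooted at the substation $t$, together with its line impedances. The leaves form a labeled set $\cL$ of size $\ell$. The other non-root nodes are the junctions, which we call \emph{missing} nodes as in \cite{park}. We do not distinguish grids that differ only in the names of missing nodes. The line from a node $a$ to its parent has impedance $z_a=r_a+ix_a$ with $r_a,x_a>0$. Let $\cL_a$ be the set of leaves at or below $a$, with indicator vector $\mathbf 1_a$. For line weights $y$, put
\begin{equation*}
K(y)=\sum_{a\ne t}y_a\mathbf 1_a\mathbf 1_a^T .
\end{equation*}
We write $R=K(r)$, $X=K(x)$ and $Z=R+iX$. For $w=(r,x)$ we also write $M(w)$ for the $\ell\times2\ell$ matrix $[K(r),K(x)]$.

A tree is \emph{binary} if $t$ has one child and every missing node has two. It then has $2\ell-1$ lines.

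\noindent\textbf{Power Flow Models:}
Suppose that only the leaves inject power. In the balanced \emph{ac model}, leaf currents $I\in\CC^{\ell}$ produce
\begin{equation}\label{eq:ac}
V=\mathbf 1+ZI,\qquad p_a+iq_a=V_a\bar I_a ,
\end{equation}
and a snapshot consists of $(|V_a|,p_a,q_a)$ for $a\in\cL$. In the \emph{linear coupled power flow (LC-PF) model} of \cite{park}, a snapshot is $(v,p,q)$, where the voltage deviations are
\begin{equation}\label{eq:lc}
v=Rp+Xq .
\end{equation}
Equivalently, the parent of $a$ has deviation $v_a-r_aP_a-x_aQ_a$, where $P_a,Q_a$ are the total injections in $\cL_a$. We collect the injections $(p;q)$ of $m$ snapshots as the columns of a $2\ell\times m$ matrix $\Pi$. The LC-PF voltages are then $M(w)\Pi$.

We also need the branch flow form of the ac model \cite{baran}. For any node $a\neq t$, let $I_a$ be the current in its line, and put $U_a=|V_a|^2$, $J_a=|I_a|^2$ and $S_a=P_a+iQ_a=V_a\bar I_a$. Write $\tilde S_a=P_a-iQ_a$ and $\tilde z_a=r_a-ix_a$. Then $U_t=1$, and if $h$ is the parent of $a$,
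\begin{subequations}\label{eq:branch}
\begin{gather}
U_h=U_a-z_a\tilde S_a-\tilde z_aS_a+z_a\tilde z_aJ_a,\label{eq:drop}\\
U_aJ_a=S_a\tilde S_a .
\end{gather}
At a missing node $h$, with sums over its children,
\begin{equation}
S_h=\sum_a(S_a-z_aJ_a),\quad \tilde S_h=\sum_a(\tilde S_a-\tilde z_aJ_a).
\end{equation}
\end{subequations}
In a \emph{complex solution} of Eq.~\eqref{eq:branch}, all of $r,x,P,Q,U,J$ may be complex, so that $\tilde z$ and $\tilde S$ need not be the conjugates of $z$ and $S$. The \emph{state} of $a$ is the list of values $(U_a,S_a,\tilde S_a)$ over all snapshots. Siblings $a,b$ with nonzero voltages satisfy
\begin{equation}\label{eq:merge}
\frac{(U_a-z_a\tilde S_a)(U_a-\tilde z_aS_a)}{U_a}
=\frac{(U_b-z_b\tilde S_b)(U_b-\tilde z_bS_b)}{U_b},
\end{equation}
since both sides equal $U_h$.

\subsection{Assumptions and Genericity}
The following assumptions apply to the true grid and to all competing grids, except where we relax them explicitly.
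\begin{assumption}\label{asm:deg}
Every missing node has at least two children.
\end{assumption}
\begin{assumption}\label{asm:zero}
Missing nodes inject no power, the readings are exact, and the substation voltage is $1$.
\end{assumption}
Under Assumption~\ref{asm:deg}, any grid can be written on a binary tree by inserting lines of zero impedance, which does not change $Z$. The next lemma is well known \cite{park,cavraro}.

\begin{lemma}\label{lem:basic}
On a given tree, $K$ is injective. Moreover, $Z$ determines the grid.
\end{lemma}
\begin{proof}
The entry $K(y)_{bc}$ is the total weight between $t$ and the lowest common ancestor of $b$ and $c$. Every non-root node is such an ancestor, so $K(y)$ determines $y$. For positive resistances, the sets $\cL_a$ are exactly the nonempty sets $\{c:R_{bc}\ge\rho\}$ with $b\in\cL$ and $\rho>0$. Hence $R$ determines the tree.
\end{proof}

A grid \emph{fits} a list of snapshots if it satisfies Eq.~\eqref{eq:lc} in each of them or, in the ac model, if each of them arises from Eq.~\eqref{eq:ac} for some currents. A statement holds for \emph{almost all injections} if it holds for all $\Pi$ outside a Lebesgue null set. It then holds with probability one whenever $\Pi$ has a density, however correlated its entries are. For a given ac grid, we require the statement for \emph{every} power flow solution with those injections. It is enough to exclude a null set of currents, because the polynomial map from currents to injections sends null sets to null sets.

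We use the following standard facts about complex varieties \cite{shafarevich}.
\begin{itemize}
\item The image of a constructible set under a polynomial map is constructible and has no larger dimension. The dimension of the source is at most that of the image plus the largest dimension of a fiber.
\item A constructible subset of $\CC^n$ lies in a proper algebraic subset or contains the complement of a hypersurface. The real points of a proper algebraic subset form a null set.
\item A hyperplane that meets an irreducible variety lowers its dimension by at most one.
\item A bounded affine variety is finite. Its points are then algebraic over the coefficients of its equations.
\end{itemize}
Algebraic independence and transcendence degree ($\trdeg$) refer to the field $\Qb$ of algebraic numbers unless another field is named.

\section{Ambiguity with Three Snapshots}\label{sec:three}
We begin with the lower bound. Its second part shows that three snapshots fail even if only the topology is wanted.

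\begin{theorem}\label{thm:three}
Let $\ell\ge3$ and consider three snapshots in either model.
\begin{itemize}
\item[a)] For every binary grid and almost all injections, the impedance vectors on the same tree that fit the data contain a manifold of dimension $\ell-2$.
\item[b)] For almost all injections there are voltage readings such that these data, and all data close enough to them, are fitted by grids with $2^{\lfloor\ell/3\rfloor}$ different topologies.
\end{itemize}
In particular, some grid has an ambiguous topology for a nonempty open set of injections.
\end{theorem}

\begin{proof}
Consider the LC-PF model first. For a nonempty set $A$ of leaves, let $P_A,Q_A\in\RR^3$ be its total injections in the three snapshots, and let $N_A=P_A\times Q_A$. We write $N_a$ for $N_{\cL_a}$. For almost all $\Pi$, the vectors $N_a,N_b,N_c$ of any three distinct leaves are linearly independent. So are $N_A,N_B,N_{A\cup B}$ for disjoint $A,B$, since their determinant is a polynomial that is nonzero at $(P_A,Q_A,P_B,Q_B)=(e_1,e_2,e_2,e_3)$. Fix such a $\Pi$.

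On a binary tree with at least two leaves, the map $w\mapsto M(w)\Pi$ is onto. To see this, let vectors $\nu_b\in\RR^3$, $b\in\cL$, annihilate its range. Then $\sum_{b\in\cL_a}\nu_b$ is orthogonal to $P_a$ and $Q_a$ for every $a$, so it equals $\kappa_aN_a$ for a scalar $\kappa_a$. A missing node $h$ with children $a,b$ gives $\kappa_hN_h=\kappa_aN_a+\kappa_bN_b$, which forces all three scalars to vanish. Hence $\nu=0$. The kernel has dimension $(4\ell-2)-3\ell=\ell-2$, which proves a).

For b), let $g=\lfloor\ell/3\rfloor$. Take a binary tree with $\ell-2g$ leaves, give three children to each of $g$ of these leaves, and set all resistances and reactances to $1$. Consider one such node $h$ with children $a,b,c$. The nine voltage differences between $a,b,c$ and the parent of $h$ are linear in the eight parameters of the four lines involved. Their range is a hyperplane $E\subset\RR^9$, because its annihilator is described by the single vector equation $\kappa_hN_h=\kappa_aN_a+\kappa_bN_b+\kappa_cN_c$.

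There are three ways to insert a new line above two of $a,b,c$. Each makes the map onto $\RR^9$. So in each case some positive impedance of the new line contributes a vector outside $E$. Two of these three vectors lie on the same side of $E$. Scale them so that they are small and their difference lies in $E$. A small change of the eight parameters in one of the two subtrees absorbs this difference. We obtain two different binary subtrees with positive impedances and equal voltage differences. The choice between them does not affect the flow in any other line. Choosing independently at the $g$ nodes gives $2^g$ binary grids with the same data.

To treat nearby data and the ac model, define
\begin{equation*}
\Phi_\epsilon(w,I)=\Big(\frac{|V_a|^2-1}{2\epsilon},\,V_a\bar I_a\Big)_{a\in\cL},\quad V=\mathbf 1+\epsilon ZI,
\end{equation*}
over the three snapshots. Up to rescaling, these are the ac data of $(w,\epsilon I)$ and also those of $(\epsilon w,I)$. The map is polynomial in $\epsilon$, and $\Phi_0$ gives the LC-PF data for $p+iq=\bar I$. By the surjectivity above, $\Phi_0$ is a submersion wherever $\Pi$ is generic.

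Apply the implicit function theorem, with parameter $\epsilon$, to each of the $2^g$ grids. For all small $\epsilon\ge0$, every point near their common data is a value of $\Phi_\epsilon$ on each tree, with positive impedances. This proves b) in both models. For small $\epsilon$ the injections are local coordinates for the currents, so the last sentence of the theorem follows by continuity.

Finally, fix a binary grid $w$. Since $\Phi_\epsilon$ is a submersion at $(w,I)$ for generic $I$ and small $\epsilon$, some maximal minor of the Jacobian of $\Phi_1$ is a nonzero polynomial in $I$. So is the Jacobian determinant of the injections with respect to $I$. Where neither vanishes, the fiber of $\Phi_1$ is locally a manifold of dimension $\ell-2$ on which $I$ is a smooth function of $w$. This proves a) in the ac model.
\end{proof}

\section{Topology and Impedance Identification with Four Snapshots}\label{sec:four}
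One more snapshot removes all ambiguity.

\begin{theorem}\label{thm:four}
Fix any grid and either model. For almost all injections in four snapshots, no other grid fits the resulting data.
\end{theorem}

\subsection{Proof of Theorem \ref{thm:four} for Linearized Power Flows}
The key fact is that few tree matrices have low rank. Its proof is in Appendix~\ref{app:rank}.

\begin{lemma}\label{lem:rank}
For a binary tree and $k\ge1$, the variety $W_k=\{w\in\CC^{4\ell-2}:\rank M(w)\le k\}$ has dimension at most $4k-1$.
\end{lemma}

The same bound holds around an arbitrary matrix, which lets us compare different trees.

\begin{lemma}\label{lem:linear}
Fix a binary tree and any $M_0\in\CC^{\ell\times2\ell}$. For all $\Pi\in\CC^{2\ell\times4}$ outside a proper algebraic subset, every complex $w$ with $M(w)\Pi=M_0\Pi$ satisfies $M(w)=M_0$.
\end{lemma}
\begin{proof}
Fix $k\ge1$ and consider the cone
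\begin{equation*}
\{(w,c):\rank(M(w)-cM_0)\le k\}.
\end{equation*}
Each irreducible component contains the origin, and its intersection with the hyperplane $c=0$ lies in $W_k$. The cone therefore has dimension at most $4k$. Its part with $c\neq0$ is the product of $\CC\setminus\{0\}$ and the slice $c=1$, so this slice has dimension at most $4k-1$.

If $M(w)-M_0$ has rank exactly $k$, the matrices $\Pi$ that it annihilates form a space of dimension $8\ell-4k$. The set of such pairs $(w,\Pi)$ thus has dimension at most $8\ell-1$. Project it to $\Pi$ and take the union over $k=1,\dots,\ell$.
\end{proof}

Apply Lemma~\ref{lem:linear} with $M_0=[R,X]$ to each of the finitely many binary trees on $\cL$. For almost all real $\Pi$, any grid that fits the data has the same $Z$ as the true grid. Lemma~\ref{lem:basic} completes the proof for the LC-PF model.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:four} for Non-linear Power Flows}
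We let the loading tend to zero. A competitor with bounded impedances then obeys the linearized model in the limit. The difficulty is that its impedances might instead grow as the loading shrinks. The next lemma, proved in Appendix~\ref{app:flat}, lets us exclude this on every complex branch. By the \emph{trivial solution} of Eq.~\eqref{eq:branch} we mean the one with $w=0$ and $U_a=1$ for all $a$.

\begin{lemma}\label{lem:flat}
Consider a sequence of complex solutions of Eq.~\eqref{eq:branch} on a binary tree, with four snapshots. Suppose that $U_a\to1$ at all leaves, and that the leaf injections tend to a matrix $\Pi$ with algebraically independent entries. Then the sequence converges to the trivial solution with injections $\Pi$.
\end{lemma}

Let $Z=R+iX$ be the true matrix, and fix a binary tree for the competitor. The readings $(|V|^2,p,q)$ are polynomials in the $8\ell$ real coordinates of the currents. Allow these coordinates to be complex. Let $\mathcal B\subset\CC^{8\ell}$ be the set where Eq.~\eqref{eq:branch} has a complex solution with these readings and $M(w)\ne[R,X]$. This set is constructible. By Lemma~\ref{lem:basic}, it suffices to show that it lies in a proper algebraic subset.

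Suppose not. Then $\mathcal B\supseteq\{g\ne0\}$ for a nonzero polynomial $g$. Choose currents $I$, with real coordinates, such that $g(I)\ne0$. Let $\Pi$ be the matrix of the injections $p+iq=\bar I$. We may also require that $\Pi$ has algebraically independent entries and avoids the exceptional sets of Lemma~\ref{lem:linear} for $M_0=[R,X]$ and for $M_0=0$.

For all small $\epsilon>0$ we have $g(\epsilon I)\ne0$. So the readings of $\epsilon I$ admit a complex solution $w_\epsilon$ with $M(w_\epsilon)\ne[R,X]$. Eq.~\eqref{eq:branch} is invariant under
\begin{equation*}
(w,P,Q,J)\mapsto(\epsilon w,P/\epsilon,Q/\epsilon,J/\epsilon^2).
\end{equation*}
Hence $\epsilon w_\epsilon$ is a solution for the leaf values
\begin{equation}\label{eq:scaled}
U_a=|1+\epsilon(ZI)_a|^2,\quad S_a=(1+\epsilon(ZI)_a)\bar I_a .
\end{equation}
Collect these values in matrices $U_\epsilon$ and $\Pi_\epsilon$. Then $\Pi_\epsilon\to\Pi$ and $U_\epsilon=\mathbf 1+2\epsilon[R,X]\Pi+O(\epsilon^2)$. By Lemma~\ref{lem:flat}, the rescaled solutions tend to the trivial one as $\epsilon\to0$.

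At $w=0$, Eq.~\eqref{eq:branch} is a nonsingular triangular system for the voltages, the internal flows and the $J_a$. By the implicit function theorem, every solution near the trivial one has its leaf values $U_a$ given by a holomorphic function
\begin{equation*}
\Psi(w,\Pi')=\mathbf 1+2M(w)\Pi'+O(\|w\|^2)
\end{equation*}
of its impedances and leaf injections. The linear map $w\mapsto M(w)\Pi$ is injective, by Lemma~\ref{lem:linear} with $M_0=0$. So there is $c>0$ such that
\begin{equation}\label{eq:inj}
\|\Psi(w,\Pi')-\Psi(w',\Pi')\|\ge c\|w-w'\|
\end{equation}
for $w,w'$ near $0$ and $\Pi'$ near $\Pi$.

We have $\Psi(\epsilon w_\epsilon,\Pi_\epsilon)=U_\epsilon$. Eq.~\eqref{eq:inj} with $w'=0$ shows that $w_\epsilon$ is bounded. A limit point $w^*$ satisfies $M(w^*)\Pi=[R,X]\Pi$, so $M(w^*)=[R,X]$ by Lemma~\ref{lem:linear}. The vector $w^*$ is real, since $K$ is real and injective.

The competing tree with parameters $\epsilon w^*$ therefore has impedance matrix $\epsilon Z$. Driven by the currents $I$, it gives a solution of Eq.~\eqref{eq:branch} near the trivial one, with the leaf values \eqref{eq:scaled}. Thus $\Psi(\epsilon w^*,\Pi_\epsilon)=U_\epsilon$, and Eq.~\eqref{eq:inj} gives $w_\epsilon=w^*$ for small $\epsilon$. This contradicts $M(w_\epsilon)\ne[R,X]$.\hfill$\square$

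\noindent\textbf{Testing radiality:}
Apart from the appeal to Lemma~\ref{lem:basic}, neither proof uses that the true $Z$ comes from a tree. Suppose the true network is meshed and obeys Eq.~\eqref{eq:ac} or \eqref{eq:lc}. Then, for almost all injections, a radial grid fits four snapshots only if it has exactly the same leaf impedance matrix.

\section{Topology and Impedance Learning Algorithm with Five Snapshots}\label{sec:five}
Given the states of $a$ and $b$, Eq.~\eqref{eq:merge} has four unknowns, $\theta=(z_a,\tilde z_a,z_b,\tilde z_b)$. A fifth snapshot turns it into a test for siblings. Algorithm~\ref{alg:pair} applies this test from the bottom up, following \cite{short,peppanen}. In the LC-PF model the state is $(v_a,P_a,Q_a)$, flows add, and the test is the linear system
\begin{equation}\label{eq:linmerge}
v_a-r_aP_a-x_aQ_a=v_b-r_bP_b-x_bQ_b .
\end{equation}

\begin{algorithm}
\caption{Exact Pairing with Five Snapshots}\label{alg:pair}
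\begin{algorithmic}[1]
\State \textbf{Input:} the states of the leaves in five snapshots
\State \textbf{Output:} topology and line impedances
\State $\cO\gets\cL$
\While{Eq.~\eqref{eq:merge} has a solution $\theta$, common to all snapshots, for some distinct $a,b\in\cO$}
\State Create a parent $h$ of $a,b$ with impedances $z_a,z_b$
\State Compute the state of $h$ from Eq.~\eqref{eq:branch}
\State $\cO\gets(\cO\setminus\{a,b\})\cup\{h\}$
\EndWhile
\State Join the remaining node to $t$, solving Eq.~\eqref{eq:drop}
\State Contract all lines of zero impedance
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:five}
Fix any grid and either model. For almost all injections in five snapshots, Algorithm~\ref{alg:pair} returns the grid using $O(\ell^2)$ arithmetic operations and zero tests.
\end{theorem}
\begin{proof}
Let $F$ be the field generated over $\Qb$ by the true resistances and reactances. For almost all currents, the $10\ell$ real coordinates are algebraically independent over $F$. Assume this.

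We maintain a \emph{reduced grid} with leaf set $\cO$. It satisfies Assumption~\ref{asm:deg}, and only its leaf lines may have zero impedance. Attaching the subtrees built so far and contracting zero lines gives the true grid. Each $a\in\cO$ injects the total current of the leaves merged into it, and its stored state is correct. These currents are sums over disjoint sets, so their coordinates remain independent over $F$. In particular $U_a\neq0$.

Let $Z$ now denote the matrix of the reduced grid. In one snapshot, Eq.~\eqref{eq:merge} reads $\phi_a\tilde\phi_a=\phi_b\tilde\phi_b$, where
\begin{equation*}
\phi_a=1+(ZI)_a-z_aI_a,\quad
\tilde\phi_a=1+(\bar Z\bar I)_a-\tilde z_a\bar I_a .
\end{equation*}
Suppose a complex $\theta$ solves it in all five snapshots. If the equation were not a polynomial identity in $(I,\bar I)$, adjoining $\theta$ to $F$ would lower the transcendence degree of the currents by at least five. But $\theta$ has only four entries. So it is an identity, and its linear terms give $\phi_a\equiv\phi_b$ and $\tilde\phi_a\equiv\tilde\phi_b$. This means that
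\begin{gather*}
Z_{ac}=Z_{bc}\quad\text{for all leaves } c\ne a,b,\\
z_a=Z_{aa}-Z_{ab},\qquad z_b=Z_{bb}-Z_{ab},
\end{gather*}
and that $\tilde z_a,\tilde z_b$ are the conjugates of $z_a,z_b$.

If $a$ and $b$ are not siblings, the parent of one of them, say $a$, lies strictly below their lowest common ancestor. That parent has another leaf $c$ below it, and $R_{ac}>R_{bc}$. Hence the test succeeds exactly for siblings, and its only solution consists of their true impedances.

If the parent of $a,b$ is a missing node with no other child, it becomes a leaf of the reduced grid. Otherwise we replace $a,b$ by one leaf on a zero line. The invariant is preserved in both cases. Sibling leaves exist as long as $|\cO|\ge2$. The last line is determined by the same argument with $\phi_b=\tilde\phi_b=1$. In the LC-PF model, the argument applies to Eq.~\eqref{eq:linmerge} with the injections in place of the currents.

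At most $2\ell-1$ nodes ever enter $\cO$, and each pair is tested once. A test is a polynomial system of fixed size with at most one complex solution. Elimination decides and solves it with a bounded number of field operations and zero tests.
\end{proof}

\noindent\textbf{Learning without the substation voltage:}
The loop does not use the substation voltage. Suppose this voltage takes unknown positive values, fixed before the injections are drawn. Adjoin them to $F$ and use them in place of the constant $1$ in $\phi$ and $\tilde\phi$. In the LC-PF model they cancel from Eq.~\eqref{eq:linmerge}. The proof shows that the loop still recovers a binary form of the grid, except for the impedance of its top line.

\noindent\textbf{Learning with loaded junctions:}
Represent each unmetered load as an extra leaf on a zero line that never enters $\cO$. If all currents are jointly generic, the proof shows that the loop makes no false merge. It recovers any two sibling lines that have no unmetered load below them.

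Full error-free recovery is impossible, however. Take three pairs of sibling leaves with parents $h_1,h_2,h_3$ and fixed leaf lines. Use the LC-PF model with independent nondegenerate Gaussian injections at all non-root nodes. Whichever tree joins $h_1,h_2,h_3$ to $t$, their three voltages have a nondegenerate Gaussian law given the leaf injections, because the resistance matrix on these nodes is positive definite. The readings are a fixed function of these voltages and the leaf injections. Their laws under different trees are therefore mutually absolutely continuous. No estimator based on a fixed finite number of snapshots is correct with probability one for two such trees.

\section{Computational Complexity with Four Snapshots}\label{sec:hard}
Theorem~\ref{thm:four} suggests no algorithm beyond a search over trees. We now show that fitting four snapshots is hard in the LC-PF model. Hardness on isolated inputs would say little, since Theorem~\ref{thm:five} also ignores a null set. We therefore prove hardness throughout a ball. Exactly fittable data have empty interior, so this requires some slack, which we place at the substation.

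\begin{definition}
A grid \emph{$\tau$-fits} LC-PF data if each snapshot satisfies $v=v_t\mathbf 1+Rp+Xq$ for some $v_t\in[-\tau,\tau]$.
\end{definition}

We reduce from \textsc{3-Partition}. An instance consists of integers $\omega_1,\dots,\omega_{3k}$ strictly between $B/4$ and $B/2$ with sum $kB$. A solution divides them into $k$ groups of sum $B$. The problem is NP-complete even for unary input \cite{garey}.

\begin{theorem}\label{thm:hard}
From a unary instance of \textsc{3-Partition} one can compute, in polynomial time, four LC-PF snapshots $\cD$ and numbers $0<\delta\le\tau$. All entries are rationals with polynomially bounded numerators and denominators. For all data $\cD'$ within $\delta$ of $\cD$ in every entry, the following hold.
\begin{itemize}
\item[a)] If the instance is solvable, some grid fits $\cD$ and some grid $\tau$-fits $\cD'$.
\item[b)] A solution can be read off from the topology of any grid that $\tau$-fits $\cD'$.
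\end{itemize}
In particular, it is strongly NP-hard to decide whether some grid fits four LC-PF snapshots.
\end{theorem}

The reduction may draw $\cD'$ at random from the ball, so genericity does not make $\tau$-fitting easy with four snapshots. With five generic snapshots from a grid, the loop of Algorithm~\ref{alg:pair} finds everything but the top line, and a linear program in two variables finishes the $\tau$-fit. The fits in Theorem~\ref{thm:hard} need not be unique. We do not prove that finding the unique grid of Theorem~\ref{thm:four} is hard on average.

\subsection{Two Snapshots as Colliding Particles}
Give each leaf a \emph{mass} $\mu_a\ge1$ and a \emph{velocity} $u_a\in[-1,1]$. Take two snapshots with $q=0$ and
\begin{equation}\label{eq:particles}
(p_a^1,p_a^2)=-\mu_a(1,u_a).
\end{equation}
Fix $o\in\RR^2$ and draw each node $a$ at $o+(v_a^1,v_a^2)$. Call the two coordinates \emph{time} and \emph{height}, and call the position of a leaf its \emph{birth point}. The parent of $a$ is displaced from $a$ by
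\begin{equation}\label{eq:move}
r_a\sum_{c\in\cL_a}\mu_c(1,u_c).
\end{equation}

The \emph{track} $\lambda_a(\sigma)$ of a leaf is the affine function of time $\sigma$ with slope $u_a$ through its birth point. The track of a set of leaves is the mass-weighted average of their tracks. Both $a$ and its parent lie on the track of $\cL_a$. Indeed, by induction a missing node lies on the tracks of its children's leaf sets, hence on their average, and \eqref{eq:move} is parallel to that average.

A grid is thus a history of particles that may stick together when their tracks cross. The resistance $r_a$ is the time from $a$ to its parent divided by the mass of $\cL_a$. Nonnegative resistances mean that time never decreases toward the root. Two further snapshots, with the roles of $p$ and $q$ exchanged, give a second particle system for the reactances. Both systems must use the same tree.

\subsection{The Construction}
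Put $H=10k+10$, $W=kB$, $\gamma=1/(300kW)$ and $\Lambda=100HW$. Both systems have the following $\ell=5k+1$ leaves.
\begin{itemize}
\item The \emph{anchor} has mass $100H(2k\Lambda+W)$ and track $0$. It is born at time $0$.
\item \emph{Item} $n$, for $n=1,\dots,3k$, has mass $\omega_n$ and constant track $1+n\gamma$. It is born at time $0$.
\item \emph{Sweeper} $g$, for $g=1,\dots,2k$, has mass $\Lambda$. Odd sweepers are \emph{collectors}, with track $5g-\sigma$ and birth at height $2$. Sweeper $g=2j$ is \emph{probe} $j$. Its track is $5g-\sigma$ in the first system and $\sigma-5g$ in the second.
\end{itemize}
The masses give the following property.
\begin{itemize}
\item[(T)] On $[-1,H+1]$, the track of a set containing the anchor is within $1/50$ of zero. The track of one sweeper together with some items is within $1/50$ of that sweeper's track. The slopes obey the same bounds.
\end{itemize}

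It remains to choose the births of the probes. Fix a system, and let $\lambda$ be the track of probe $j$. Let $F_j=\sum_a\mu_a(\lambda_a-\lambda)$, summed over the anchor and the sweepers $g<2j$. The birth time $\sigma_j$ solves
\begin{equation}\label{eq:birth}
F_j(\sigma_j)+(jB\pm\tfrac12)(1-\lambda(\sigma_j))=0,
\end{equation}
with the upper sign in the first system and the lower sign in the second. This is where the probe crosses the track of those leaves together with a mass $jB\pm\frac12$ at height $1$. The estimate (T) applies to that track too, so $|\sigma_j-10j|=|\lambda(\sigma_j)|\le1/50$.

For a set $\cA$ of items with total mass $\omega(\cA)$, put
\begin{equation*}
G_j(\cA,\sigma)=F_j(\sigma)+\sum_{n\in\cA}\omega_n\big(1+n\gamma-\lambda(\sigma)\big).
\end{equation*}
It vanishes when the probe crosses the track of the set formed by the anchor, the sweepers $g<2j$ and $\cA$. It increases with $\sigma$ in the first system and decreases in the second. Its slope is at most $2\mu$ in absolute value, where $\mu$ is the total mass of all leaves. By Eq.~\eqref{eq:birth},
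\begin{multline*}
G_j(\cA,\sigma_j)=\big(\omega(\cA)-jB\mp\tfrac12\big)\big(1-\lambda(\sigma_j)\big)\\
+\gamma\sum_{n\in\cA}n\omega_n ,
\end{multline*}
and the last term is at most $1/100$. This yields a second property.
\begin{itemize}
\item[(P)] We have $|G_j(\cA,\sigma_j)|>1/4$. The crossing occurs after the probe's birth exactly when $\omega(\cA)\le jB$ in the first system, and exactly when $\omega(\cA)\ge jB$ in the second.
\end{itemize}

In each system, let $o$ be the point at time $H$ on the track of $\cL$. Snapshots 1 and 2 of $\cD$ have $q=0$ and the injections \eqref{eq:particles} of the first system. Their voltages are the birth points minus $o$. Snapshots 3 and 4 encode the second system in the same way, with $p$ and $q$ exchanged. Finally, set
\begin{equation*}
\xi=\frac{\gamma}{100\mu},\quad \tau=\frac{\xi}{7H\ell},\quad \delta=\frac{\tau}{128H\ell^2\mu}.
\end{equation*}
All these numbers have the size claimed in the theorem.

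\subsection{Proof of Theorem \ref{thm:hard}}
The next lemma, proved in Appendix~\ref{app:perturb}, passes between $\cD$ and $\cD'$.

\begin{lemma}\label{lem:perturb}
Let $\cD'$ be within $\delta$ of $\cD$.
\begin{itemize}
\item[a)] Suppose a binary grid fits $\cD$ with all $r_a,x_a\ge\xi/\mu$, and that in both systems the slopes of sibling tracks differ by at least $1/2$. Then a grid with the same topology $\tau$-fits $\cD'$.
\item[b)] Suppose a grid $\tau$-fits $\cD'$. With the injections of $\cD$ and $v_t=0$, its leaf voltages are within $\xi$ of those of $\cD$.
\end{itemize}
\end{lemma}

\emph{Part a).} Given a solution, let the $j$th collector absorb the items of the $j$th group one at a time, from the highest to the lowest. Let the anchor absorb the sweepers, with their items, in the order $g=1,\dots,2k$, and then join the root. In each system, place every missing node where the tracks of its two children cross, and place the root at $o$. By (T), sibling slopes differ by at least $1/2$.

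Time increases by at least $\xi$ along every line, for the following reasons.
\begin{itemize}
\item A collector's track has slope in $[-1,0)$ throughout, and its height drops by at least $\gamma$ between consecutive nodes.
\item Each item is born at time $0$ and is absorbed after time $3$.
\item The anchor absorbs sweeper $g$ within $1/25$ of time $5g$, and reaches the root at time $H$.
\item When probe $j$ is absorbed, the anchor carries items of mass $jB$. By (P), this is at least $1/(8\mu)$ after the probe's birth in both systems.
\end{itemize}
Dividing the time increments by the masses gives resistances and reactances of at least $\xi/\mu$ that fit $\cD$. Lemma~\ref{lem:perturb}a) gives a $\tau$-fit of $\cD'$.

\emph{Part b).} Write the given grid on a binary tree with nonnegative impedances. By Lemma~\ref{lem:perturb}b), it is an exact history for both systems after each birth point is moved by at most $\xi$ in each coordinate. Tracks then move by at most $2\xi$. The items keep distinct heights in $[0.99,1.02]$. Property (T) holds with $1/40$ in place of $1/50$, relative to the original tracks. All node times lie in $[-\xi,H]$.

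We first use the first system to find the shape of the tree. We claim that each set $\cL_a$ without the anchor is a single item, a single probe, or one collector with some items. By induction, consider two sibling sets of these kinds. Their tracks meet at the parent, no earlier than the birth of any member. Two items never meet. Two sets with sweepers stay more than $4$ apart. A probe stays below height $1/40$ after its birth, so it meets no item. The only remaining case is an item and a collector's set, which proves the claim.

Now follow the path from the anchor to the root. Its track stays within $1/40$ of zero, so no single item joins it. The sets that join it are therefore those of the $2k$ sweepers. Sweeper $g$ joins within $1/20$ of time $5g$, so they join in order.

Let $\cA_j$ be the set of items carried by the first $j$ collectors. Probe $j$ joins the set formed by the anchor, the sweepers $g<2j$ and $\cA_j$. In both systems it does so no earlier than its birth. Moving the birth points changes $G_j(\cA_j,\sigma_j)$ by at most $6\mu\xi<1/4$, so its sign is unchanged. Property (P) gives $\omega(\cA_j)=jB$ for every $j$. The collectors thus divide the items into $k$ groups of sum $B$.\hfill$\square$

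\section{Conclusion and Future Work}\label{sec:conclusion}
With exact meters, a known substation voltage and unloaded junctions of degree at least three, four generic snapshots from the end-users determine a radial grid, and no smaller number does so for all grids. Five generic snapshots allow recovery in quadratically many operations. Both statements hold for exact ac power flow. In the linearized model, fitting four snapshots is strongly NP-hard.

Several questions remain. We have not quantified the effect of meter noise near the threshold. Loads with exactly constant power factors form a null set, which our generic results do not cover. It is also open whether the hardness extends to the ac model, and whether it holds on average when the substation voltage is known exactly.

\begin{thebibliography}{99}
\bibitem{park} S.~Park, D.~Deka, S.~Backhaus, and M.~Chertkov, ``Learning with end-users in distribution grids: Topology and parameter estimation,'' \emph{IEEE Trans. Control Netw. Syst.}, 2020, arXiv:1803.04812.
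\bibitem{deka16} D.~Deka, S.~Backhaus, and M.~Chertkov, ``Learning topology of distribution grids using only terminal node measurements,'' in \emph{IEEE SmartGridComm}, 2016, arXiv:1608.05031.
\bibitem{park18} S.~Park, D.~Deka, and M.~Chertkov, ``Exact topology and parameter estimation in distribution grids with minimal observability,'' in \emph{Power Systems Computation Conf.}, 2018, arXiv:1710.10727.
\bibitem{choi} M.~J. Choi, V.~Y.~F. Tan, A.~Anandkumar, and A.~S. Willsky, ``Learning latent tree graphical models,'' \emph{J. Mach. Learn. Res.}, vol.~12, 2011.
\bibitem{cavraro} G.~Cavraro and V.~Kekatos, ``Graph algorithms for topology identification using power grid probing,'' \emph{IEEE Control Syst. Lett.}, 2018, arXiv:1803.04506.
\bibitem{yuan} Y.~Yuan, S.~H. Low, O.~Ardakanian, and C.~J. Tomlin, ``Inverse power flow problem,'' arXiv:1610.06631.
\bibitem{moffat} K.~Moffat, M.~Bariya, and A.~von Meier, ``Unsupervised impedance and topology estimation of distribution networks: Limitations and tools,'' \emph{IEEE Trans. Smart Grid}, vol.~11, 2020.
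\bibitem{tutorial} D.~Deka, V.~Kekatos, and G.~Cavraro, ``Learning distribution grid topologies: A tutorial,'' arXiv:2206.10837.
\bibitem{rin} N.~Rin, I.~Shames, I.~R. Petersen, and E.~L. Ratnam, ``Data requirements for electric grid topology and admittance estimation,'' arXiv:2605.00404, 2026.
\bibitem{short} T.~A. Short, ``Advanced metering for phase identification, transformer identification, and secondary modeling,'' \emph{IEEE Trans. Smart Grid}, vol.~4, 2013.
\bibitem{peppanen} J.~Peppanen, S.~Grijalva, M.~J. Reno, and R.~J. Broderick, ``Distribution system low-voltage circuit topology estimation using smart metering data,'' in \emph{IEEE/PES Transmission and Distribution Conf.}, 2016.
\bibitem{sontag} E.~D. Sontag, ``For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification,'' \emph{J. Nonlinear Sci.}, vol.~12, 2002.
\bibitem{balan} R.~Balan, P.~Casazza, and D.~Edidin, ``On signal reconstruction without phase,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~20, 2006.
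\bibitem{mikhalkin} G.~Mikhalkin, ``Enumerative tropical algebraic geometry in $\RR^2$,'' \emph{J. Amer. Math. Soc.}, vol.~18, 2005.
\bibitem{brenier} Y.~Brenier and E.~Grenier, ``Sticky particles and scalar conservation laws,'' \emph{SIAM J. Numer. Anal.}, vol.~35, 1998.
\bibitem{baran} M.~E. Baran and F.~F. Wu, ``Optimal sizing of capacitors placed on a radial distribution system,'' \emph{IEEE Trans. Power Del.}, vol.~4, 1989.
\bibitem{shafarevich} I.~R. Shafarevich, \emph{Basic Algebraic Geometry}, vols.~1--2, 3rd~ed. Springer, 2013.
\bibitem{garey} M.~R. Garey and D.~S. Johnson, \emph{Computers and Intractability}. Freeman, 1979.
\end{thebibliography}

\appendix
\subsection{Proof of Lemma \ref{lem:rank}}\label{app:rank}
Let $Y_k=\{y\in\CC^{2\ell-1}:\rank K(y)\le k\}$, which is empty for $k<0$. We first show by induction on $\ell$ that
\begin{equation}\label{eq:Yk}
\dim Y_k\le2k\qquad\text{for all }k\ge0 .
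\end{equation}
This is clear for $\ell=1$. Otherwise take sibling leaves $a,b$ with parent $h$, and use $p_h=p_a+p_b$ as a variable in place of $p_b$. The quadratic form $f=p^TK(y)p$ becomes
\begin{equation*}
f=(y_a+y_b)p_a^2-2y_bp_ap_h+y_bp_h^2+f',
\end{equation*}
where $f'$ is the form of the tree with $a,b$ deleted. We split $Y_k$ into three parts.

If $y_a+y_b\ne0$, complete the square in $p_a$. The rank of $f$ is one more than that of $f'$ with $y_h$ replaced by $y_h+y_ay_b/(y_a+y_b)$. This part has dimension at most $2+2(k-1)$.

If $y_a=y_b=0$, then $f=f'$ and the dimension is at most $2k$.

If $y_a=-y_b\ne0$, then $\rank f=2+\rank f''$, where $f''$ is $f'$ restricted to $p_h=0$. For $\ell=2$ this part has dimension $2$ and occurs only when $k\ge2$. For $\ell\ge3$, the form $f''$ belongs to a binary tree with $\ell-2$ leaves. That tree is obtained by also deleting $h$ and joining the other two lines at its parent, adding their weights. The map to its weights has three-dimensional fibers, so this part has dimension at most $3+2(k-2)$. This proves Eq.~\eqref{eq:Yk}.

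Now $W_k\subseteq Y_k\times Y_k$, so $\dim W_k\le4k$. Suppose equality holds. Then $W_k$ contains a product $Y'\times Y''$ of irreducible components of $Y_k$, each of dimension $2k$. By Eq.~\eqref{eq:Yk} for $k-1$, some $r\in Y'$ has $\rank K(r)=k$. Let $C$ be the column space of $K(r)$. Then $Y''$ lies in the linear space
\begin{equation*}
L=\{x:\text{all columns of }K(x)\text{ lie in }C\}.
\end{equation*}

Choose a set $A$ of $k$ leaves such that a vector in $C$ is determined by its entries on $A$. Suppose $x\in L$ and the block $K(x)_{AA}$ vanishes. Then the columns indexed by $A$ vanish. By symmetry so do the rows indexed by $A$, and hence all columns. So $x=0$, and $x\mapsto K(x)_{AA}$ is injective on $L$.

These blocks lie in the span of the outer products of the indicator vectors of the sets $\cL_a\cap A$. Any two of those sets are nested or disjoint, so at most $2k-1$ distinct ones are nonempty. Thus $\dim L\le2k-1$, contradicting $\dim Y''=2k$.\hfill$\square$

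\subsection{Proof of Lemma \ref{lem:flat}}\label{app:flat}
It suffices to find, within any subsequence, a further subsequence that converges to the trivial solution. Let $F_a\subset\CC$ be the algebraic closure of the field generated by the entries of $\Pi$ that belong to $\cL_a$.

We prove the following by induction up the tree. Along a subsequence, the state of $a$ converges to a point of $F_a^{12}$, and $a$ is of one of two types.
\begin{itemize}
\item \emph{Flat:} in the limit, $U_a=1$ in all snapshots and the eight values of $S_a,\tilde S_a$ are algebraically independent. All impedances strictly below $a$ tend to zero.
\item \emph{Free:} all twelve entries of the limit state are algebraically independent.
\end{itemize}
In both cases the limit of $U_a$ is nonzero, so $J_a=S_a\tilde S_a/U_a$ also converges.

Leaves are flat. Let $h$ have children $a,b$, of which $f\in\{0,1,2\}$ are free. The fields $F_a$ and $F_b$ come from disjoint parts of an algebraically independent set. Hence the two limit states together have transcendence degree $16+4f$.

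\emph{Step 1: the impedances converge.}
Let $\theta=(z_a,\tilde z_a,z_b,\tilde z_b)$ solve Eq.~\eqref{eq:merge} in the four snapshots. For $c\in\{a,b\}$, let $y_c$ be whichever of $z_c,\tilde z_c$ has the larger modulus, and let $y_c'$ be the other. Expanded as in Eq.~\eqref{eq:drop}, the four equations can be solved linearly for $y_a,\,y_ay_a',\,y_b,\,y_by_b'$. Indeed, up to signs the coefficient matrix is $[S_a^\circ,J_a,S_b^\circ,J_b]$, with one row per snapshot, where each $S^\circ_c$ is $S_c$ or $\tilde S_c$. In the limit its sixteen entries are algebraically independent, so it is invertible.

Hence there is a constant $C$ such that, for all states near the limit, every solution obeys
\begin{equation*}
|y_a|+|y_b|+|y_ay_a'|+|y_by_b'|\le C(1+|y_a'|+|y_b'|).
\end{equation*}
Since $|y_cy_c'|\ge|y_c'|^2$, this bounds $y_a',y_b'$ and then $y_a,y_b$. Pass to a subsequence on which $\theta$ converges. At the limit states, the solutions form a bounded variety defined over $F_h$, so the limit of $\theta$ lies in $F_h^4$. By Eq.~\eqref{eq:branch}, the state of $h$ converges to a point of $F_h^{12}$.

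In the next two steps all symbols denote limits. If $f=0$ and $\theta=0$, then $h$ is flat. We show that $h$ is free in every other case.

\emph{Step 2: the limit $\theta$ is generic.}
In one snapshot the children have $4+f$ variables: $S_a,\tilde S_a,S_b,\tilde S_b$ and the voltages of the free children. After multiplication by $U_aU_b$, Eq.~\eqref{eq:merge} is a polynomial relation among them over $\Qb(\theta)$. It is not the zero polynomial. For $f\ge1$, setting the flows to zero leaves $U_aU_b(U_a-U_b)$. For $f=0$, its linear coefficients are the entries of $\theta\neq0$, up to sign.

The variables of snapshot $n$ thus have transcendence degree $d_n\le3+f$ over $\Qb(\theta)$, and
\begin{equation*}
16+4f\le\trdeg\theta+\sum_{n=1}^4d_n\le4+4(3+f).
\end{equation*}
Equality holds throughout. The entries of $\theta$ are therefore algebraically independent, in particular nonzero, and each $d_n$ equals $3+f$.

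\emph{Step 3: the parent is free.}
Fix a snapshot and put
\begin{equation*}
\alpha=\frac{U_a-z_a\tilde S_a}{\tilde z_a},\qquad
\tilde\alpha=\frac{U_a-\tilde z_aS_a}{z_a}.
\end{equation*}
Define $\beta,\tilde\beta$ in the same way from $b$. Over $E_0=\Qb(\theta,U_a,U_b)$ this is an invertible affine change of the four flow variables. By Step 2, the numbers $\alpha,\tilde\alpha,\beta,\tilde\beta$ have transcendence degree at least $3$ over $E_0$. Eq.~\eqref{eq:branch} gives
\begin{gather*}
A:=\alpha\tilde\alpha=\frac{U_aU_h}{z_a\tilde z_a},\qquad
B:=\beta\tilde\beta=\frac{U_bU_h}{z_b\tilde z_b},\\
c:=\alpha+\beta=S_h+U_h(1/\tilde z_a+1/\tilde z_b),\\
\tilde c:=\tilde\alpha+\tilde\beta=\tilde S_h+U_h(1/z_a+1/z_b).
\end{gather*}
So $A,B,c,\tilde c$ lie in $E_1=E_0(U_h,S_h,\tilde S_h)$.

If $U_h=0$, two of $\alpha,\tilde\alpha,\beta,\tilde\beta$ vanish. If $c=\tilde c=0$, two of them determine the other two. Either would make their transcendence degree at most $2$. Hence $A\ne0$ and $(c,\tilde c)\ne(0,0)$. The identity $(c-\alpha)(\tilde c-A/\alpha)=B$ now gives the nontrivial equation
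\begin{equation*}
\tilde c\,\alpha^2-(c\tilde c+A-B)\,\alpha+cA=0 .
\end{equation*}
Thus $\alpha$ is algebraic over $E_1$, and so are $\tilde\alpha,\beta,\tilde\beta$.

Over all four snapshots, the states of $a$ and $b$ are therefore algebraic over the field generated by the state of $h$, the four entries of $\theta$ and the $4f$ voltages of the free children. So the state of $h$ has transcendence degree at least $(16+4f)-4-4f=12$, and $h$ is free. This completes the induction.

\emph{Step 4: the last line.}
Let $a$ be the child of $t$, and view $U_a,S_a,\tilde S_a,J_a$ as vectors in $\CC^4$. Along the sequence,
\begin{equation}\label{eq:last}
U_a-\mathbf 1=z_a\tilde S_a+\tilde z_aS_a-z_a\tilde z_aJ_a .
\end{equation}
Hence $\det[U_a-\mathbf 1,S_a,\tilde S_a,J_a]=0$ along the sequence and in the limit. The functions $U-1$, $S$, $\tilde S$ and $S\tilde S/U$ are linearly independent, so this determinant is a nonzero rational function of the state. It cannot vanish at a free state. Therefore $a$ is flat.

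The functions $S,\tilde S,S\tilde S$ are also linearly independent, so the limits of $S_a,\tilde S_a,J_a$ are linearly independent vectors. The left side of Eq.~\eqref{eq:last} tends to zero, and hence so do $z_a$ and $\tilde z_a$. All other impedances tend to zero by flatness. Eq.~\eqref{eq:branch}, read from the leaves upward, then shows that the remaining variables tend to their trivial values.\hfill$\square$

\subsection{Proof of Lemma \ref{lem:perturb}}\label{app:perturb}
\emph{Part a).} Freeze the impedance of the top line. The equations $v=v_t\mathbf 1+Rp+Xq$ form a square linear system in the other $4\ell-4$ line parameters and the four values $v_t$. Call its matrix $A$ for the injections of $\cD$, and $A'$ for those of $\cD'$.

For $A$, any right side corresponds to a choice of birth points in the two systems. A solution, of unrestricted sign, is found by intersecting sibling tracks. So $A$ is invertible. Moving the birth points by at most $1$ in each coordinate moves each track by at most $2$. Since sibling slopes differ by at least $1/2$, each node moves by at most $8$ in time and $10$ in height. All masses are at least $1$, so $\|A^{-1}\|_\infty\le16$.

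Next, $\|A'-A\|_\infty\le4\ell^2\delta\le1/32$, which gives $\|A'^{-1}\|_\infty\le32$. In the given grid, the resistances on a path from a leaf to the root sum to at most $H$, and so do the reactances. Its residual on $\cD'$ is therefore at most $\delta+2H\ell\delta\le3H\ell\delta$. The exact solution for $\cD'$ differs from it by at most $96H\ell\delta<\tau/\mu$. Its impedances remain positive, and $|v_t|\le\tau$.

\emph{Part b).} Add snapshots 1 and 3 of $\cD'$. In the sum, every leaf has $p_a,q_a\le-1+2\delta\le-1/2$, and its voltage differs from that of the substation by at most $2H+2\delta+2\tau\le2H+1$. The sum of $r_a+x_a$ along any path from a leaf to the root is thus at most $4H+2\le5H$.

Replacing the injections by those of $\cD$, and $v_t$ by $0$, changes each leaf voltage by at most $5H\ell\delta+\tau$. The result differs from the voltages of $\cD$ by at most $5H\ell\delta+\tau+\delta\le7H\ell\tau=\xi$.\hfill$\square$

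\end{document}
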